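# Minimax Regret for Pursuit-Evasion Learning, by Randomized Capture

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of prediction with expert advice in the state-based model of Dworkin, Kearns and Nevmyvaka (2014). An algorithm and $k$ experts take steps of length at most $\epsilon$ in a convex region of $\mathbb{R}^n$ of diameter $d$, and collect arbitrary payoffs in $[-b,b]$ for $T$ rounds. With $D=\max\{1,d/\epsilon\}$, the original regret bound is quadratic in $D$, and the best that follows from later work is $O(bD\sqrt{T\ln k})$. We show that the optimal rate, up to universal constants and for all values of the parameters, is
$$b\min\big\{T,\sqrt{\tau T\ln k}\big\},\qquad \tau=D\min\big\{D,\sqrt{\ln(en)}\big\}.$$
The upper bound rests on a randomized strategy that lands exactly on an oblivious evader of equal speed after $O(\tau)$ expected moves. Deterministic strategies need $\Omega(D^2)$ moves even in the plane. We also find the leading constant of the capture time in high dimension, and give a dimension-free regret bound for trading under inventory constraints.

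## 1. Introduction

In ordinary prediction with expert advice, an algorithm can abandon one expert for another at any moment. This freedom disappears when payoffs depend on a state that changes only gradually. A trader who adopts a new strategy must first acquire that strategy's inventory, and the strategy keeps trading in the meantime. Dworkin, Kearns and Nevmyvaka (2014) modeled such problems by local moves in a convex region. Their algorithm, Pursuit-Evasion Without Regret (PEWR), changes its leading expert rarely and chases the new leader after each change. A chase takes $O(D^2)$ steps, where $D$ is the diameter measured in steps. Their Theorem 1 bounds the regret by $O((b\ln k+b^2D^2)\sqrt T)$.

Retuning the learning rate improves this to $O(bD\sqrt{T\ln k})$. Further progress appears to be blocked, since the quadratic capture time is optimal in the classical pursuit game. But the classical evader watches its pursuer, and an expert does not. We show that a pursuer can exploit this difference by randomizing. Its expected capture time falls to $O(D\sqrt{\ln(en)})$ in every convex region of $\mathbb{R}^n$, and the regret falls to
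$$O\big(b\,(\ln(en))^{1/4}\sqrt{DT\ln k}\big).$$
In fixed dimension, this saves a factor of $\sqrt D$ over the retuned bound. No continuity of the payoffs is needed.

We then prove that the best of this bound, the retuned bound and the trivial bound $2bT$ is optimal up to a universal constant. The lower bound applies to all algorithms, whether or not they chase experts. In particular, the fourth root of $\ln n$ is a feature of the problem itself.

## 2. Related Work

The model, and the plan of combining a lazy learner with a pursuit subroutine, are due to Dworkin et al. (2014). Lazy learners were developed by Kalai and Vempala (2005) and Geulen et al. (2010). The closest later work we know is that of Emek et al. (2020). For a general class of stateful problems with bounded rewards, they obtain regret $O(\sqrt{HT\ln k})$ whenever each policy can be chased at expected cost $H$. They also show that chasing must be randomized in their pricing application. With the known capture time $H=O(D^2)$, their reduction gives the retuned bound above. We use the same reduction and improve $H$. Xu (2026) gives a related reduction for linear control, with a converse. That converse assumes unconstrained inputs and convex Lipschitz costs, and so does not cover our setting.

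Our pursuer is assembled from two classical rules. One is the radial strategy for Rado's lion and man problem (Littlewood, 1953), whose discrete form was analyzed by Sgall (2001) and Kopparty and Ravishankar (2005). The other is parallel pursuit (Petrosjan, 1993). Alonso et al. (1992) bound the time needed to come within a given distance of the evader in a disk. Coming close does not suffice here, because payoffs may be discontinuous. The step we believe to be new turns proximity into exact capture by averaging two parallel pursuers with opposite random displacements.

Our lower bounds borrow the piecewise straight escape of Besicovitch (see Littlewood, 1953), the blocks of repeated payoffs used for switching costs (Geulen et al., 2010; Altschuler & Talwar, 2018), and the indexing of experts by sign vectors (Ben-David et al., 2009). The added difficulties are that our evader cannot see the pursuer, and that even rare captures must be shown to be unprofitable.

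## 3. Preliminaries

Let $S\subset\mathbb{R}^n$ be closed and convex, with diameter $d>0$. An algorithm $a$ and $k\ge2$ experts start at a common point of $S$. In round $t$, each expert $i$ moves from its state $s(i)^t$ to $s(i)^t+x(i)^t\in S$, where $\|x(i)^t\|\le\epsilon$. The algorithm sees these moves and makes its own under the same constraints. Nature then reveals a function $p^t$ with values in $[-b,b]$, and a player that took action $x$ in state $s$ earns $p^t(s,x)$. Writing $P_i$ and $P_a$ for total payoffs over $T$ rounds, the regret is $R=\max_iP_i-P_a$.

Replacing $\epsilon$ by $\min\{\epsilon,d\}$ does not change the game. After rescaling, we may therefore assume that the step bound is $1$ and the diameter is $D=\max\{1,d/\epsilon\}$. Throughout,
$$\Lambda=\ln(en),\qquad \tau=\min\{D^2,D\sqrt\Lambda\}.$$

The environment is *oblivious*: the payoff functions and the experts' paths do not depend on the algorithm's random choices. They are otherwise arbitrary, and the experts may know future payoffs. Dworkin et al. state this assumption for Nature, and use it for the experts when they invoke the lazy learner's guarantee.

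No sublinear bound is possible if the experts can react to the algorithm. To see this, take $S=[-3,3]$ and start at $0$. For each round, let Nature draw in advance independent uniform targets in $[-3,-2]$ and $[2,3]$. It pays $b$ for landing on a target and $0$ otherwise. Two experts walk to $-2$ and $2$. In each later round, the expert on the side opposite the algorithm steps onto its target, and the other stands still. The algorithm cannot reach the first target and almost surely misses the second, so $R\ge b(T-2)/2$.

In the associated *pursuit problem*, an evader follows a fixed path $y_0,y_1,\ldots$ in $S$, with steps $x_t=y_t-y_{t-1}$ of norm at most $1$. After seeing $y_t$, the pursuer chooses $z_t\in S$ with $\|z_t-z_{t-1}\|\le1$. Capture means $z_t=y_t$. From then on, the pursuer copies the evader.

## 4. Main Algorithm

We first recall why a deterministic pursuer is too slow. In a disk of diameter $D$, let the evader start at the center, with the pursuer elsewhere. Let it take unit steps perpendicular to the line joining the players, with the sign chosen so that $\langle y_{t-1},x_t\rangle\le0$. Each step leaves it at distance greater than $1$ from the pursuer, and $\|y_t\|^2\le t$. It thus survives $\lfloor D^2/4\rfloor$ moves. Against a deterministic pursuer, this path can be computed in advance.

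Our pursuer works in two stages. It comes very close to the evader deterministically, and then uses randomness to close the remaining gap.

### 4.1. Approaching the Evader

Take the pursuer's initial position as the origin. The *radial rule* sets $z_t=\lambda_ty_t$, where $\lambda_0=0$ and $\lambda_t$ is the largest $\lambda\in[0,1]$ with $\|\lambda y_t-z_{t-1}\|\le1$. The value $\lambda_{t-1}$ is always feasible, so $\lambda_t$ is nondecreasing. Convexity gives $z_t\in S$.

**Lemma 1.** *If $\|y_t\|\le r$ for all $t$, then the radial rule captures within $\lceil r^2\rceil$ moves, and $1-\lambda_N\le2e^{-2N^2/r^2}$ for every $N$.*

*Proof.* Suppose $N\ge1$ and $\lambda_N<1$. By maximality, each of the first $N$ moves has length exactly $1$. Put $Q_t=\lambda_t\|y_t\|^2$. Expanding the square gives
$$1=\|\lambda_ty_t-\lambda_{t-1}y_{t-1}\|^2=\lambda_t\lambda_{t-1}\|x_t\|^2+(\lambda_t-\lambda_{t-1})(Q_t-Q_{t-1}).$$
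In particular, $\lambda_t>\lambda_{t-1}$. Writing $\lambda_t=\tanh\theta_t$, we obtain
$$Q_t-Q_{t-1}\ge\frac{1-\lambda_t\lambda_{t-1}}{\lambda_t-\lambda_{t-1}}=\coth(\theta_t-\theta_{t-1})>\max\Big\{1,\frac1{\theta_t-\theta_{t-1}}\Big\}.$$
Sum over $t\le N$, using $Q_0=0$ and $Q_N\le r^2$. The first term of the maximum gives $N<r^2$. The second gives $N^2/\theta_N\le r^2$ by Cauchy–Schwarz. Finally, $1-\tanh\theta\le2e^{-2\theta}$. □

### 4.2. Exact Capture

Restart the clock and let $v=z_0-y_0$. The *split rule* draws a Gaussian vector $g\sim\mathcal N(0,(D/n)^2I)$. It simulates two virtual pursuers, starting at $z_0+g$ and $z_0-g$, which are allowed to leave $S$.

Each virtual pursuer keeps a constant bearing from the evader. Let $w=v\pm g$ be its initial offset, which is almost surely nonzero, and let $u=w/\|w\|$. Choose a unit vector $\hat x_t$ with $x_t=\|x_t\|\hat x_t$, using a fixed default when $x_t=0$. The virtual position at time $t$ is $y_t+\rho_tu$, where
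$$\rho_0=\|w\|,\qquad \rho_t=\max\big\{0,\ \rho_{t-1}-\langle x_t,u\rangle-|\langle\hat x_t,u\rangle|\big\}.\tag{1}$$
The real pursuer moves to the Euclidean projection onto $S$ of the midpoint of the two virtual positions. This midpoint starts at $z_0$, so the random displacement costs no travel.

**Lemma 2.** *The split rule makes only legal moves. If $\|v\|\le D/n$, it fails to capture within $N$ moves with probability at most $14\sqrt{D/N}$.*

*Proof.* Since $|\langle x_t,u\rangle|\le|\langle\hat x_t,u\rangle|$, the sequence $\rho_t$ is nonincreasing and stays at zero once it gets there. A virtual step equals $x_t-(\rho_{t-1}-\rho_t)u$. Its component along $u$ lies between $-|\langle\hat x_t,u\rangle|$ and $\langle x_t,u\rangle$. Its component orthogonal to $u$ is that of $x_t$. Neither is longer than the corresponding component of $\hat x_t$, so the step has norm at most $1$. Averaging and projecting onto a closed convex set preserve this bound. If both virtual pursuers are at $y_N$, so is the real one.

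Fix one virtual pursuer and suppose $\rho_N>0$. Summing (1) and multiplying by $\|w\|$ gives
$$\sum_{t=1}^N|\langle\hat x_t,w\rangle|<\|w\|^2-\langle y_N-y_0,w\rangle.\tag{2}$$
The vector $W=(n/D)w$ is Gaussian, with identity covariance and mean of norm at most $1$. Define
$$X=\frac1N\sum_{t=1}^N|\langle\hat x_t,W\rangle|,\qquad Z=\frac{\|W\|^2}{n}+\frac{|\langle y_N-y_0,W\rangle|}{D},\qquad \kappa=\sqrt{D/N}.$$
Then (2) implies $X<\kappa^2Z$, so either $Z>1/\kappa$ or $X<\kappa$.

The evader's path does not depend on $W$. Hence $\mathbb EZ\le(n+1)/n+\sqrt2<3.5$, and $\Pr(Z>1/\kappa)\le3.5\kappa$. Also, each $\langle\hat x_t,W\rangle$ is Gaussian with variance $1$, so it lies in $(-2\kappa,2\kappa)$ with probability at most $4\kappa/\sqrt{2\pi}$. If $X<\kappa$, at least half of these $N$ variables lie in that interval. Markov's inequality gives $\Pr(X<\kappa)\le8\kappa/\sqrt{2\pi}<3.5\kappa$. A union bound over the two events and the two virtual pursuers finishes the proof. □

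**Lemma 3.** *There is a strategy CAPTURE whose expected capture time, from any initial positions and against any fixed path in $S$, is at most*
$$H=\min\Big\{\lceil D^2\rceil,\ \tfrac12D\sqrt{\ln n}+C_0D\Lambda^{1/3}\Big\}=O(\tau),$$
*where $C_0$ is a universal constant.*

*Proof.* If the first term is smaller, use the radial rule and apply Lemma 1 with $r=D$.

Otherwise, let $o$ be the center of the smallest ball containing $S$. This point lies in $S$, and by Jung's theorem the radius is at most $D/\sqrt2$. Repeat the following attempt until capture:

1. Walk to $o$, in at most $\lceil D\rceil$ moves.
2. Use the radial rule with origin $o$ for $N_1=\lceil\frac12D\sqrt{\ln(2n)}\rceil$ moves.
3. Use the split rule, with a fresh $g$, for $N_2=\lceil784D\Lambda^{1/3}\rceil$ moves.

By Lemma 1 with $r=D/\sqrt2$, step 2 ends at distance at most $D/n$ from the evader. By Lemma 2, the attempt fails with probability at most $\frac12\Lambda^{-1/6}$, conditionally on all earlier attempts. The expected number of attempts is therefore at most $1+\Lambda^{-1/6}$. The expected time is at most
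$$(\lceil D\rceil+N_1+N_2)(1+\Lambda^{-1/6})\le\tfrac12D\sqrt{\ln n}+C_0D\Lambda^{1/3}.\qquad\square$$

### 4.3. The Regret Bound

To select leaders we use the shrinking dartboard rule of Geulen et al. (2010). Define the losses
$$f_i^t=\frac{b-p^t(s(i)^t,x(i)^t)}{2b}\in[0,1],$$
and let $\pi^t$ be the distribution with $\pi_i^t\propto\exp(-\eta\sum_{t'<t}f_i^{t'})$.

**Algorithm 1** Randomized Pursuit of the Leader (RPL)

```
Input: region S, k experts, horizon T, learning rate η
Draw the leader l uniformly at random
for t = 1 to T do
  Observe the experts' moves
  if the algorithm and l began the round in the same state then
    Copy the action of l
  else
    Make the next move of CAPTURE against l
  end if
  Observe the payoffs and compute π^{t+1}
  With probability 1 − exp(−η f_l^t):
    redraw l from π^{t+1} and restart CAPTURE
end for
```

**Theorem 1.** *For every closed convex $S\subset\mathbb{R}^n$ of diameter $d$, every step bound $\epsilon$ and every oblivious environment, RPL with $\eta=\sqrt{\ln k/((H+1/8)T)}$ satisfies*
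$$\mathbb ER\le\min\Big\{2bT,\ 4b\sqrt{(H+1/8)\,T\ln k}\Big\}=O\Big(b\min\big\{T,\sqrt{\tau T\ln k}\big\}\Big).$$

*Proof.* The bound $2bT$ is immediate. For the other, we first check by induction that the leader $l^t$ in round $t$ has law $\pi^t$. With $F=\sum_i\pi_i^te^{-\eta f_i^t}$,
$$\Pr(l^{t+1}=i)=\pi_i^te^{-\eta f_i^t}+(1-F)\pi_i^{t+1}=\pi_i^{t+1}.$$
For losses in $[0,1]$ and any $\eta>0$, exponential weights satisfy
$$\sum_t\langle\pi^t,f^t\rangle-\min_i\sum_tf_i^t\le\frac{\ln k}\eta+\frac{\eta T}8$$
(Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). So the leaders' expected total payoff falls short of the best expert's by at most $2b(\ln k/\eta+\eta T/8)$.

The expected number of redraws is at most $\eta T$. Condition on all redraw times and leaders, which are independent of the randomness used by CAPTURE. Extend the experts' paths past round $T$ by letting them stand still. By Lemma 3, each redraw starts a pursuit of expected length at most $H$, and an interruption only shortens it. The algorithm loses at most $2b$ relative to the leader in a round of pursuit, and nothing in any other round. Hence
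$$\mathbb ER\le2b\Big(\frac{\ln k}\eta+\frac{\eta T}8+\eta TH\Big).\tag{3}$$
Substituting $\eta$ proves the theorem. □

For fixed $n$, $k$ and $b$, the per-step regret now vanishes whenever $D=o(T)$. Bounds based on quadratic capture time require $D=o(\sqrt T)$. We have not tried to optimize $C_0$.

## 5. Lower Bounds

Both of our lower bounds use a random path that repeatedly turns toward a coordinate it has not used before. Fix $\alpha\in(0,1)$, put $\beta=\sqrt{1-\alpha^2}$, and take positive integers $m,q,L$ with $1+mq\le n$. Let $u_0$ be the first coordinate vector, and choose disjoint blocks $B_1,\ldots,B_m$ of $q$ other coordinates each. Independently for each $j$, let $\xi_j$ be a uniformly random coordinate vector from $B_j$. Define the unit vectors
$$u_j=\alpha u_{j-1}+\beta\xi_j.$$
The *turning path* starts at $A_0=0$ and has legs $j=0,\ldots,m$. On leg $j$,
$$A_t=A_{t-1}+u_j\qquad(jL<t\le(j+1)L).$$

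Its coordinates are nonnegative. Summing a geometric series in each coordinate gives
$$\|A_t\|^2\le\frac{L^2(1+m\beta^2)}{(1-\alpha)^2}.\tag{4}$$
Up to time $jL$, the path vanishes on $B_j$ and reveals nothing about $\xi_j$. For a fixed vector $v$ with restriction $v|_{B_j}$ to that block,
$$\mathbb E\langle v,\xi_j\rangle^2=\|v|_{B_j}\|^2/q.\tag{5}$$

### 5.1. Regret

Let $S$ be the ball of diameter $D$ centered at the origin, where all players start. An *episode of size $h$* lasts $5h$ rounds. It consists of a possibly random legal path $A$ from the origin back to the origin, a fixed *window* of $h$ rounds in which $A\ne0$, and an independent uniform sign $\sigma$. Every expert follows either $A$ or $-A$. A player's payoff in a round depends on its destination $s+x$:

- It earns $b$ for landing on the current point of $\sigma A$ during the window.
- It earns $0$ for any other landing on the current point of $A$ or $-A$.
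- It earns $-b$ for landing anywhere else. We call such a round a *miss*.

An algorithm learns $\sigma$ after the first round of the window, and may then try to change paths. Showing that it rarely succeeds would not be enough, since a small gain per episode would eventually exceed any $\sqrt T$ regret. The next lemma shows that there is no expected gain at all.

**Lemma 4.** *For every $\ell\in[1,\tau]$, there is an episode of size $h\in[\ell/140,\ell]$ in which every algorithm, from any initial state, has expected payoff at most $bh/2$.*

*Proof.* In both cases below, the path rests at the origin for any rounds left over at the end.

*Case 1: $\ell\le7D$.* Put $h=\lceil\ell/14\rceil\le\ell$ and $r=\min\{h,D/2\}$. Since $h\le\lceil D/2\rceil$, we have $r>h-1$. The path walks to $ru_0$ in $h$ rounds, stays there for the $h$ rounds of the window, and walks back. The algorithm's destination in the first window round is independent of $\sigma$. It is at distance at least $r$ from one of the points $\pm ru_0$, which the algorithm therefore cannot visit during the window. That point is the rewarded one with probability $1/2$.

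*Case 2: $\ell>7D$.* Use the turning path with
$$\alpha=\tfrac35,\qquad m=\Big\lfloor\frac{\ell^2}{49D^2}\Big\rfloor\ge1,\qquad q=16^m,\qquad L=\Big\lfloor\frac D{7\sqrt m}\Big\rfloor,\qquad h=mL.$$
From $\ell\le D^2$ we get $L\ge1$. From $\ell\le D\sqrt\Lambda$ we get $n\ge e^{48m}\ge1+mq$. Each floor loses at most a factor of two, so $\ell/(98\sqrt2)\le h\le\ell/49$. By (4), $\|A_t\|^2\le L^2(25+16m)/4\le D^2/4$, so the path stays in $S$.

The episode begins with $h$ waiting rounds at the origin. It then traverses the turning path and retraces it, for a total of $h+2(m+1)L\le5h$ rounds. The window consists of the outbound legs $1,\ldots,m$.

Let $z_t$ be the algorithm's destination in the round in which the outbound path reaches $A_t$. Choose a sign $J$, as a function of $z_L$, such that $\langle Jz_L,u_0\rangle\le0$. Then $J$ is independent of $\sigma$. On leg $j$, call $\langle A_t-Jz_t,u_j\rangle$ the *lag*. It is at least $L$ at the end of leg $0$. It cannot decrease along a leg, since the path moves at full speed in direction $u_j$. At the turn into leg $j$, it is multiplied by $\alpha$ and then changed by $-\beta J\langle z_{jL},\xi_j\rangle$. Throughout the window, the lag is therefore at least $\alpha^mL-Y$, where
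$$Y=\sum_{j=1}^m|\langle z_{jL},\xi_j\rangle|.$$
Landing on $JA_t$ makes the lag zero, so it requires $Y\ge\alpha^mL$. The number of rewarded rounds is thus at most
$$h\mathbf 1\{\sigma\ne J\}+\frac{hY}{\alpha^mL}=h\mathbf 1\{\sigma\ne J\}+m\alpha^{-m}Y.$$

Let $M$ count the misses in the episode, and let $G$ be the event that some initial waiting round is not a miss. Outside $G$ we have $M\ge h$, so the payoff is nonpositive. In all cases, then,
$$\text{payoff}/b\le h\mathbf 1\{\sigma\ne J\}+\mathbf 1_G\,(m\alpha^{-m}Y-M).\tag{6}$$

On $G$, consider the last round up to outbound time $jL$ that was not a miss. The algorithm's coordinates in $B_j$ were zero at the end of that round. Each later round up to time $jL$ was a miss and moved it by at most $1$. Hence $\|z_{jL}|_{B_j}\|\le M$. The pair $(\mathbf 1_G,z_{jL})$ is independent of $\xi_j$, so (5) and Jensen's inequality give
$$\mathbb E\big[\mathbf 1_G|\langle z_{jL},\xi_j\rangle|\big]\le4^{-m}\,\mathbb E\big[\mathbf 1_G\|z_{jL}|_{B_j}\|\big]\le4^{-m}\,\mathbb E[\mathbf 1_GM].$$
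The last term of (6) therefore has expectation at most $(m^2(5/12)^m-1)\,\mathbb E[\mathbf 1_GM]$. This is nonpositive, because $m^2\le(12/5)^m$ for all integers $m\ge1$. The first term has expectation $h/2$. □

**Theorem 2.** *There is a universal $c>0$ with the following property. For all $n,T\ge1$, $k\ge2$ and $D\ge1$, and every algorithm on the ball of diameter $D$ in $\mathbb{R}^n$, some oblivious environment forces*
$$\mathbb ER\ge c\,b\min\big\{T,\sqrt{\tau T\ln k}\big\}.$$

*Proof.* It suffices to prove the bound on average over a random environment. If $T<5$, send experts to both of $\pm u_0/2$ in the first round, pay $b$ at a random one of these points, and pay nothing else. The expected regret is at least $b/2$.

For $T\ge5$, apply Lemma 4 with $\ell=\min\{\tau,T/5\}$, and set
$$N=\lfloor T/(5h)\rfloor\ge1,\qquad K=\min\{\lfloor\log_2k\rfloor,N\},\qquad \nu=\lfloor N/K\rfloor.$$
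Play $K$ groups of $\nu$ independent episodes, with zero payoffs in any remaining rounds. Assign an expert to each $\omega\in\{\pm1\}^K$, and let surplus experts be duplicates. In every episode of group $j$, expert $\omega$ follows $\omega_jA$.

By Lemma 4, applied conditionally on the past, the algorithm's expected payoff is at most $bhK\nu/2$. The best expert follows the majority sign in every group. Its expected payoff is $bhK(\nu+\mathbb E|U|)/2$, where $U$ is a sum of $\nu$ independent uniform signs. Since $\mathbb EU^2=\nu$ and $\mathbb EU^4\le3\nu^2$, Hölder's inequality gives $\mathbb E|U|\ge\sqrt{\nu/3}$. Using $\nu\ge N/(2K)$ and $hN\ge T/10$, we obtain
$$\mathbb ER\ge\frac{bh\sqrt{KN}}{2\sqrt6}\ge\frac b{2\sqrt6}\min\Big\{\frac T{10},\sqrt{\frac{hT\lfloor\log_2k\rfloor}{10}}\Big\}.$$
The theorem follows from $h\ge\min\{\tau,T/5\}/140$ and $\lfloor\log_2k\rfloor\ge\max\{1,\frac12\ln k\}$. □

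Theorems 1 and 2 together give the minimax rate stated in the abstract.

### 5.2. Capture Time

The same path shows that the constant $1/2$ in Lemma 3 cannot be lowered.

**Theorem 3.** *Suppose $n\to\infty$ and $\ln n=o(D^2)$. In the worst case over convex regions of diameter at most $D$, initial positions and fixed evader paths, the optimal expected capture time is $(\frac12+o(1))D\sqrt{\ln n}$.*

*Proof.* Lemma 3 is the upper bound. For the lower bound, let $S$ be the part of the ball of radius $D/\sqrt2$ about the origin that lies in the nonnegative orthant. Its diameter is at most $D$. Fix $\alpha\in(0,1)$ and take
$$m=\Big\lfloor\frac{\alpha\ln n}{\ln(1/\alpha)}\Big\rfloor,\qquad q=\Big\lfloor\frac{n-1}m\Big\rfloor,\qquad L=\Big\lfloor\frac{D(1-\alpha)}{\sqrt{2(1+m\beta^2)}}\Big\rfloor.$$
All three tend to infinity, and the turning path lies in $S$ by (4). Start the game at time $L$, with the evader at $A_L$ and the pursuer at $0$. The evader traverses legs $1,\ldots,m$ and then stops.

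Put $v_t=A_t-z_t$ and $\mu_t=2mL-(t-L)$, so that $mL\le\mu_t\le2mL$ during the traversal. On leg $j$, consider the potential
$$\Phi=\langle v_t,u_j\rangle+\frac{\|v_t\|^2}{2\mu_t}.$$
Before the first turn, $\Phi\ge L$. Along a leg, write $\Delta=v_{t+1}-v_t$. The pursuer's step is $u_j-\Delta$ and has norm at most $1$, so $\langle\Delta,u_j\rangle\ge\|\Delta\|^2/2$. Since $\mu_t=\mu_{t+1}+1$, Cauchy–Schwarz gives
$$\frac{\|v_t\|^2}{\mu_t}\le\frac{\|v_{t+1}\|^2}{\mu_{t+1}}+\|\Delta\|^2.$$
Together, these show that $\Phi$ does not decrease along a leg.

At the turn $t=jL$, let $\gamma_j=|\langle v_t,\xi_j\rangle|/\|v_t\|$, with $\gamma_j=0$ if $v_t=0$. By (5), $\mathbb E\gamma_j^2\le1/q$. Minimizing a quadratic in $\|v_t\|$, and using $\beta^2\le2(1-\alpha)$, gives
$$\Phi_{\rm new}\ge\alpha\Phi_{\rm old}+\frac{(1-\alpha)\|v_t\|^2}{2\mu_t}-\beta\gamma_j\|v_t\|\ge\alpha\Phi_{\rm old}-\mu_t\gamma_j^2.$$
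Thus $\Phi\ge\alpha^mL-2mL\sum_j\gamma_j^2$ throughout. Capture forces $\Phi=0$. By Markov's inequality, it occurs within $mL$ moves with probability at most
$$2m^2\alpha^{-m}/q=O(m^3n^{\alpha-1})=o(1).$$
Finally,
$$\frac{mL}{D\sqrt{\ln n}}\longrightarrow\sqrt{\frac{\alpha(1-\alpha)}{2(1+\alpha)\ln(1/\alpha)}},$$
and the right side tends to $1/2$ as $\alpha\to1$. □

## 6. Application: Trading with Inventory Risk

In the trading problem of Dworkin et al. (2014), a state is an inventory of $n$ assets, $S$ is a risk ellipsoid centered at the origin, and the step bound limits the size of a trade. Theorem 1 permits any bounded payoffs, including discontinuous ones such as fixed fees per order. When payoffs are Lipschitz, the dependence on the number of assets can be removed. We keep the normalized units of Section 3.

**Corollary 1.** *Suppose in addition that every payoff function satisfies*
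$$|p^t(s,x)-p^t(s',x')|\le b\big(\|s-s'\|/D+\|x-x'\|\big).$$
*Then RPL, with the radial rule in place of CAPTURE and $\eta=\sqrt{\ln k/((3D+1/8)T)}$, has $\mathbb ER\le8b\sqrt{DT\ln k}$.*

*Proof.* At move $t$ of a pursuit, the two players' states differ by $(1-\lambda_{t-1})y_{t-1}$. Their actions differ by $(1-\lambda_{t-1})x_t-(\lambda_t-\lambda_{t-1})y_t$. By Lemma 1 with $r=D$, the entire pursuit costs at most
$$b\sum_{t\ge1}\big(2(1-\lambda_{t-1})+D(\lambda_t-\lambda_{t-1})\big)\le b\Big(2+4\int_0^\infty e^{-2t^2/D^2}dt+D\Big)\le6bD.$$
So (3) holds with $3D$ in place of $H$. □

With price vectors $\psi^t$ and no fees, trading $x$ from inventory $s$ earns
$$-\langle\psi^t,x\rangle+\langle\psi^t,s+x\rangle-\langle\psi^{t-1},s\rangle=\langle\psi^t-\psi^{t-1},s\rangle.$$
If price changes have norm at most $\Gamma$, the corollary applies with $b=\Gamma D$, for any number of assets.

## 7. Future Work

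Our rate is optimal in the worst case over regions of a given diameter and dimension. A particular region may be easier, and it would be useful to express the regret on an ellipsoid in terms of its axes. The leading constant of the minimax regret also remains open. Finally, the split rule relies on Euclidean reflection and averaging. We do not know whether randomization gives a similar speedup in curved spaces of bounded dimension.
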